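\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Direct reconstruction of reduced density matrix elements and the limits of classical shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows estimate every element of an $n$-qubit density matrix from one small dataset. We determine how far this extends when some of the qubits are traced out. The task is to estimate all elements of all $k$-qubit reduced states to additive error $\epsilon$. Put $m=\min\{k,n-k\}$ and assume $e^{-m}\le\epsilon\le1/16$. We prove that every nonadaptive protocol measuring at most two copies at a time needs $\exp[\Omega(\sqrt{m\ln(1/\epsilon)})]$ copies, whatever measurements it uses. A nonadaptive single-copy protocol matches this bound, up to the constant in the exponent and a factor logarithmic in the number of elements. The standard shadow bounds are exponential in $m$. The obstruction disappears with one round of feedback, or with a fixed measurement on three copies: single-qubit Pauli measurements then estimate all $5^n$ elements of all reduced states from $\mathcal O(n/\epsilon^4)$ copies. The usual $\epsilon^{-2}$ scaling is nevertheless lost. For $m\ge2\log_2(1/\epsilon)$, even adaptive single-copy protocols need $\Omega(\epsilon^{-2.32})$ copies.
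\end{abstract}

\maketitle

\section{Introduction}

The elements of a density matrix are the populations and coherences of a quantum system. Often the relevant elements belong to a subsystem. For example, a cat state may occupy an unknown part of a register whose other qubits are noisy. Its coherence is an element of size $1/2$ of one reduced density matrix, although every element of the global density matrix may be exponentially small.

For the global density matrix, entrywise estimation is cheap. Wang~\cite{wang} combined direct measurement with classical shadow tomography~\cite{hkp}. The resulting protocol, DMP-ST, estimates any $K$ elements to error $\epsilon$ from $\mathcal O(\log K/\epsilon^2)$ copies. Morris and Daki\'c~\cite{md} had obtained this scaling with mutually unbiased bases. Both protocols are nonadaptive: the measurements are chosen in advance, and one dataset serves all elements.

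Less is known for reduced states. Overlapping tomography~\cite{cw,bbo} and local shadows~\cite{hkp} cover all $k$-qubit subsystems at a cost exponential in $k$. Global Clifford shadows cover them at a cost exponential in $n-k$. Shadow tomography in Aaronson's sense~\cite{aaronson} needs only $\mathrm{poly}(n,1/\epsilon)$ copies, but measures polynomially many of them jointly. On the other hand, a single prescribed element needs only $\mathcal O(1/\epsilon^2)$ copies for any $k$. One might therefore hope that a better measurement ensemble extends DMP-ST to every subsystem.

In this work, we show that no such ensemble exists, and we identify the best that can be done. Throughout,
\[
m=\min\{k,n-k\},\qquad L=\ln(1/\epsilon).
\]
Let $N_{\rm na}$ be the number of copies needed to estimate all $K=\binom nk4^k$ elements of the $k$-qubit reduced states with probability $2/3$, using nonadaptive measurements on at most two copies at a time. For $e^{-m}\le\epsilon\le1/16$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
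\begin{equation}\label{eq:main}
c_1e^{c_1\sqrt{mL}}\le N_{\rm na}\le e^{c_2\sqrt{mL}}\ln K
\end{equation}
with absolute constants $c_1,c_2>0$. The upper bound uses only single-copy measurements. At fixed accuracy, polynomially many copies therefore suffice exactly when $m=\mathcal O(\log^2n)$. The standard shadow bounds reach $m=\mathcal O(\log n)$.

Both hypotheses of the lower bound are necessary. Theorem~\ref{thm:adaptive} estimates all elements of all reduced states from $\mathcal O(n/\epsilon^4)$ copies, by using two computational-basis samples to choose the Pauli basis for a third copy. This can be viewed as one round of feedback or as one fixed three-copy measurement. Finally, Theorem~\ref{thm:precision} shows that no single-copy protocol retains the $\epsilon^{-2}$ dependence of DMP-ST once $m\ge2\log_2(1/\epsilon)$.

Large advantages of adaptivity are known for other tasks, including Pauli shadow tomography with two-copy measurements~\cite{cgz} and the single-copy learning problems of Goldar \emph{et al.}~\cite{goldar}. Chen, Gong and Zhou~\cite{metro} characterize adaptive single-copy shadow tomography for general observables, at precisions polynomially small in the Hilbert-space dimension. The separation proved here concerns matrix elements in the known computational basis. It holds at constant precision and makes no assumption on the state. We credit the origins of the techniques where they are used.

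\section{Sample complexity of direct measurement for reduced states}

For $S\subseteq[n]$ and $u,v\in\{0,1\}^S$, write
\[
\rho^S_{uv}=\langle u|\tr_{[n]\setminus S}\rho\,|v\rangle=\tr\big[\rho\,(|v\rangle\langle u|_S\otimes I)\big].
\]
There are $\sum_S4^{|S|}=5^n$ such elements. Each one divides the qubits into three sets:
\[
A=\{i\in S:u_i\ne v_i\},\qquad B=S\setminus A,\qquad C=[n]\setminus S.
\]

A protocol uses at most $N$ copies of $\rho$, and succeeds if all requested elements are estimated to within $\epsilon$. A \emph{nonadaptive $r$-copy protocol} divides the copies into groups of at most $r$ and applies an arbitrary POVM to each group. These POVMs may depend on shared randomness, but not on the outcomes from other groups. Ancillas, entangling gates and feedforward within a group are all allowed. We write outcome sets as discrete; for continuous outcomes, sums become integrals.

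\subsection{Diagonal Elements}

By Hoeffding's inequality, $\mathcal O(\epsilon^{-2}\ln(2K/\delta))$ computational-basis measurements estimate any $K$ diagonal elements with failure probability $\delta$. In contrast to the global case, some dependence on the system size is unavoidable.

\begin{lemma}\label{lem:diag}
Let $m\ge2$ and let $\epsilon$ be below an absolute constant. Estimating all diagonal elements of all $k$-qubit reduced states with probability $2/3$ requires $\Omega(m/\epsilon^2)$ copies, for any measurement.
\end{lemma}

\begin{proof}
Let $\rho=\sum_{i=1}^mp_i|e_i\rangle\langle e_i|$, where $e_i$ has a single $1$, in position $i$. Any $B\subseteq[m]$ can be padded to size $k$ with qubits outside $[m]$, because $m\le k\le n-m$. The all-zero element of this subsystem equals $1-p(B)$. The estimates thus determine $p$ to within $2\epsilon$ in total variation. Since $\rho$ is diagonal, every measurement can be simulated from samples of $p$. Learning a distribution on $m$ points to this accuracy takes $\Omega(m/\epsilon^2)$ samples~\cite{canonne}.
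\end{proof}

\subsection{Off-diagonal Elements}

We say that a function $f$ of the outcome of a POVM $\{M_y\}$ \emph{represents} the operator $\sum_yf(y)M_y$. Its mean is then the expectation value of that operator. For measurements on disjoint sets of qubits, a product of functions represents the tensor product.

An \emph{equatorial measurement} of a qubit measures $X$ or $Y$ with equal probability. On outcome $o=\pm1$ it records $\omega=o$ for $X$ and $\omega=\mathrm io$ for $Y$. Then $\omega$ represents $(X+\mathrm iY)/2=|0\rangle\langle1|$, and $\bar\omega$ represents $|1\rangle\langle0|$. For $i\in A$, let $\chi_i$ be whichever of $\omega_i,\bar\omega_i$ represents $|v_i\rangle\langle u_i|$. The following observation is a version of selected-entry tomography~\cite{ljs}.

\begin{lemma}\label{lem:single}
Measure the qubits of $A$ equatorially, those of $B$ in the $Z$ basis, and those of $C$ in any way. Then
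\[
\mathbf 1[\text{the outcome on $B$ is }u_B]\prod_{i\in A}\chi_i
\]
has modulus at most $1$ and mean $\rho^S_{uv}$.
\end{lemma}

\begin{proof}
Each factor has modulus at most $1$, and the product represents $|v\rangle\langle u|_A\otimes|u\rangle\langle u|_B\otimes I_C$.
\end{proof}

This configuration depends on the target. Classical shadows remove that dependence at a price in variance. We use the following result of Ref.~\cite{hkp}. Apply a uniformly random Clifford unitary $U$ to $r$ qubits, obtain the computational-basis outcome $y$, and form
\begin{equation}\label{eq:snapshot}
\hat\rho=(2^r+1)U^\dagger|y\rangle\langle y|U-I.
\end{equation}
Then $\E\hat\rho=\rho$, and $\mathrm{Var}[\tr(O\hat\rho)]\le3\tr O^2$ for Hermitian $O$. Splitting $|v\rangle\langle u|$ into its Hermitian and anti-Hermitian parts gives
\begin{equation}\label{eq:clifford}
\E|\langle u|\hat\rho|v\rangle|^2\le4.
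\end{equation}
For $|v\rangle\langle u|_S\otimes I$, the same variance bound is $3\cdot2^{n-k}$. The corresponding bound for random Pauli measurements is $\mathcal O(4^k)$~\cite{hkp}.

\section{Estimating reduced density matrix elements from a single dataset}

We now reduce the exponent from $m$ to $\sqrt{mL}$. The protocol tests the condition on $B$ only on a sparse random set of qubits. A polynomial filter then combines different densities into the full condition.

\subsection{A Polynomial Filter}

The construction below adapts the small-error approximation of the AND function due to Buhrman, Cleve, de Wolf and Zalka~\cite{bcwz}. We write $T_j$ for the Chebyshev polynomial of degree $j$.

\begin{lemma}\label{lem:filter}
Let $e^{-m}\le\epsilon\le1/16$. There is a real polynomial $Q(x)=\sum_{j=0}^Dq_jx^j$ with $D=\mathcal O(\sqrt{mL})$ such that
\[
Q(1)=1,\qquad |Q(e^{-r/m})|\le\epsilon/2\quad(r=1,2,\dots),\qquad \|q\|_1\le7^D.
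\]
\end{lemma}

\begin{proof}
Put $x_r=e^{-r/m}$ and $\ell=\lceil L\rceil\le m$. For $1\le r\le\ell$, let $d_r=\lceil2\sqrt{m/r}\rceil$. Then
\[
1-\cos\frac{\pi}{2d_r}\le\frac{\pi^2r}{32m}\le\frac r{2m}\le1-x_r.
\]
Hence $a_r=[1-\cos(\pi/2d_r)]/(1-x_r)$ lies in $(0,1]$. The polynomial $Q_r(x)=T_{d_r}(1-a_r+a_rx)$ equals $1$ at $x=1$, vanishes at $x_r$, and is bounded by $1$ on $[0,1]$.

Next let $d_0=\lceil\sqrt{m/\ell}\,\log_2(4/\epsilon)\rceil$ and $Q_0(x)=T_{d_0}(x/x_\ell)/T_{d_0}(1/x_\ell)$. For $0\le y\le1$ we have $T_d(1+y)\ge(1+\sqrt y)^d/2\ge2^{d\sqrt y}/2$. Since $1/x_\ell\ge1+\ell/m$, the denominator of $Q_0$ is at least $2/\epsilon$. Thus $|Q_0|\le\epsilon/2$ on $[0,x_\ell]$.

The product $Q=Q_0Q_1\cdots Q_\ell$ has the required values. Its degree is at most $d_0+\ell+4\sqrt{m\ell}=\mathcal O(\sqrt{mL})$.

The sum of the absolute values of the coefficients is a submultiplicative norm. Each affine function $g$ inserted above has norm at most $3$. The recurrence $T_{j+1}(g)=2gT_j(g)-T_{j-1}(g)$ then bounds the norm of $T_j(g)$ by $7^j$, which gives $\|q\|_1\le7^D$.
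\end{proof}

\subsection{Measurement Protocol and Sample Complexity}

Each copy is measured independently as follows.
\begin{enumerate}
\item Draw $j\in\{0,\dots,D\}$ with probability $|q_j|/\|q\|_1$.
\item Form a set $W$ containing each qubit independently with probability $1-e^{-j/m}$.
\item Measure every qubit outside $W$ equatorially.
\item If $k\le n/2$, measure $W$ in the computational basis. If $k>n/2$, perform a random Clifford measurement on $W$ and form the snapshot $\hat\rho_W$ of Eq.~\eqref{eq:snapshot}.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let $e^{-m}\le\epsilon\le1/16$. This nonadaptive single-copy protocol estimates any $K$ elements of $k$-qubit reduced states to error $\epsilon$, with probability at least $1-\delta$, from
\[
N\le e^{\mathcal O(\sqrt{mL})}\ln(2K/\delta)
\]
copies. The measurement ensemble depends only on $n$, $k$ and $\epsilon$.
\end{theorem}

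\begin{proof}
Fix a target $(S,u,v)$. Let $E=A$ if $k\le n/2$, and let $E=C$ otherwise. In both cases $|E|\le m$ and $E\cap B=\emptyset$. Set $\hat o=0$ if $W$ meets $E$. Otherwise set
\[
\hat o=\|q\|_1\,\mathrm{sgn}(q_j)\,e^{j|E|/m}\;g\prod_{i\in A\setminus W}\chi_i.
\]
For $k\le n/2$, the factor $g$ is the indicator that the outcomes on $B\cap W$ agree with $u$. For $k>n/2$ we have $W\subseteq S$, and $g=\langle u_W|\hat\rho_W|v_W\rangle$, with $g=1$ if $W$ is empty.

\textit{(1) Bias.} For fixed $W$ disjoint from $E$, the product $g\prod\chi_i$ represents $|v\rangle\langle u|_A\otimes|u\rangle\langle u|_{B\cap W}\otimes I$ in either case. Given $j$, the event $W\cap E=\emptyset$ has probability $e^{-j|E|/m}$ and is independent of $B\cap W$. Averaging over $B\cap W$ gives each $i\in B$ the operator
\[
(1-e^{-j/m})|u_i\rangle\langle u_i|+e^{-j/m}I.
\]
The tensor product of these operators is $e^{-jH/m}$, where $H$ is the diagonal operator on $B$ giving the Hamming distance from $u_B$. Therefore $\hat o$ represents
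\[
|v\rangle\langle u|_A\otimes Q(e^{-H/m})\otimes I_C.
\]
By Lemma~\ref{lem:filter}, this is within $\epsilon/2$ of $|v\rangle\langle u|_S\otimes I$ in operator norm.

\textit{(2) Variance.} We have $|\chi_i|=1$, and $\E|g|^2\le4$ for each $W$ by Eq.~\eqref{eq:clifford}. Hence $\E|\hat o|^2\le4\|q\|_1^2e^D\le4(49e)^D$. Median-of-means estimation of the real and imaginary parts, with a union bound, finds all $K$ means to within $\epsilon/2$ from $\mathcal O((49e)^D\epsilon^{-2}\ln(2K/\delta))$ copies. Finally, $\epsilon^{-2}=e^{2L}\le e^{2\sqrt{mL}}$.
\end{proof}

\section{A matching lower bound for one-copy and two-copy measurements}

The hard states contain a cat state on a hidden set $A$. Its sign is correlated with classical data on a second hidden set $B$, but the correlation appears only in moments of high order. The remaining qubits carry noise. We show that a measurement chosen without knowledge of these sets cannot read both the sign and the high moments.

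\subsection{Hiding a Signal in High Moments}

The first ingredient is a moment-matching construction dual to Lemma~\ref{lem:filter}. Such constructions, and their combination with complex analysis, are familiar from approximate degree and population recovery~\cite{bcwz,dos,psw}.

\begin{lemma}\label{lem:mu}
Let $\epsilon\le1/16$, $r_0\ge4L$ and $t=\lfloor\sqrt{r_0L}/6\rfloor\ge1$. There is a finitely supported signed measure $\mu$ on $[-1,1]$ such that $|\mu|$ is a probability measure and
\[
\int z^j\,d\mu=0\quad(0\le j\le t),\qquad
\int\Big(\frac{1+z}2\Big)^{r}d\mu>2\epsilon\quad(r\ge r_0).
\]
\end{lemma}

\begin{proof}
Put $a=L/r_0\le1/4$. Map the $t+1$ extremal points of $T_t$ affinely to points $z_0,\dots,z_t$ of $[-1,1-2a]$. Lagrange interpolation gives numbers $\lambda_i$ with $f(1)=\sum_i\lambda_if(z_i)$ for every polynomial $f$ of degree at most $t$. Their signs alternate, so taking $f$ to be the rescaled Chebyshev polynomial gives
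\[
\Lambda:=\sum_i|\lambda_i|=T_t\Big(\frac{1+a}{1-a}\Big)\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^t\le e^{3t\sqrt a}\le\epsilon^{-1/2}.
\]
Let $\mu$ have mass $1/(1+\Lambda)$ at $z=1$ and mass $-\lambda_i/(1+\Lambda)$ at $z_i$. Its moments vanish up to order $t$. For $r\ge r_0$ we have $((1+z_i)/2)^r\le e^{-ar_0}=\epsilon$. The last integral is therefore at least
\[
\frac{1-\Lambda\epsilon}{1+\Lambda}\ge\sqrt\epsilon\,\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\ge\frac35\sqrt\epsilon>2\epsilon.\qedhere
\]
\end{proof}

\subsection{An Inequality for Arbitrary Measurements}

For a POVM $M=\{M_y\}$ and any operator $O$, let $\|O\|_M=\sum_y|\tr(M_yO)|$. This seminorm satisfies $\|O^\dagger\|_M=\|O\|_M\le\|O\|_1$. For complex $\zeta$, define
\[
\sigma(\zeta)=\tfrac12(I+\zeta Z).
\]
This operator is a state only for $\zeta\in[-1,1]$. For other $\zeta$, its tensor powers have exponentially large trace norm. The next lemma shows that no fixed measurement detects this growth when coherences are placed at random among the factors.

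\begin{lemma}\label{lem:product}
Let $\zeta$ be a complex random variable such that $\nu=\E\zeta$ is real and $s=\E|\zeta|^2\le1/2$. Let $O_1,\dots,O_m$ be independent. Each equals $|0\rangle\langle1|$ with probability $1/2$, and is otherwise distributed as $\sigma(\zeta)$. Then every POVM $M$ on $m$ qubits satisfies
\[
\E\,\|O_1\otimes\cdots\otimes O_m\|_M\le1.
\]
\end{lemma}

\begin{proof}
Write $O=O_1\otimes\cdots\otimes O_m$. Since $|\nu|<1$, the operators $\sigma_\pm=\sigma((\nu\pm1)/2)$ are positive definite states. We claim that for all vectors $\phi,\psi$,
\begin{equation}\label{eq:claim}
\E|\langle\phi|O|\psi\rangle|^2\le\langle\phi|\sigma_+^{\otimes m}|\phi\rangle\,\langle\psi|\sigma_-^{\otimes m}|\psi\rangle.
\end{equation}
To see that this suffices, refine $M$ into rank-one elements $|\phi_y\rangle\langle\phi_y|$, which can only increase $\|O\|_M$. Then Eq.~\eqref{eq:claim} and the Cauchy--Schwarz inequality give
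\[
\E\|O\|_M\le\sum_y\sqrt{\langle\phi_y|\sigma_+^{\otimes m}|\phi_y\rangle\langle\phi_y|\sigma_-^{\otimes m}|\phi_y\rangle}\le1.
\]

We prove Eq.~\eqref{eq:claim} by induction, starting from the equality at $m=0$. The step replaces blocks by their norms, as in multiplicativity proofs for entrywise nonnegative maps~\cite{knr}. Write $O=O_1\otimes O'$, $\phi=|0\rangle\phi_0+|1\rangle\phi_1$ and $\psi=|0\rangle\psi_0+|1\rangle\psi_1$. Define
\[
\xi_{ij}=\langle\phi_i|O'|\psi_j\rangle,\qquad
U_i=\langle\phi_i|\sigma_+^{\otimes(m-1)}|\phi_i\rangle,\qquad
V_j=\langle\psi_j|\sigma_-^{\otimes(m-1)}|\psi_j\rangle.
\]
The induction hypothesis gives $\E|\xi_{ij}|^2\le U_iV_j$. We may assume $\phi,\psi\ne0$ and rescale them so that $(U_0,U_1)=(1+a,1-a)$ and $(V_0,V_1)=(1+b,1-b)$, with $a,b\in[-1,1]$.

Because $\nu$ is real, $\E[(1+\zeta)(1-\bar\zeta)]=1-s$. Averaging over $O_1$ shows that the left side of Eq.~\eqref{eq:claim} equals
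\[
\tfrac12\E|\xi_{01}|^2+\tfrac18\Big[(1+s+2\nu)\E|\xi_{00}|^2+(1+s-2\nu)\E|\xi_{11}|^2+2(1-s)\,\mathrm{Re}\,\E\,\xi_{00}\bar\xi_{11}\Big].
\]
All coefficients are nonnegative, since $1+s\pm2\nu=\E|1\pm\zeta|^2$. Moreover,
\[
2|\E\,\xi_{00}\bar\xi_{11}|\le2\sqrt{(1-a^2)(1-b^2)}\le2-a^2-b^2.
\]
The left side of Eq.~\eqref{eq:claim} is therefore at most
\begin{align*}
&\tfrac12(1+a)(1-b)+\tfrac18\big[2(1+s)(1+ab)+4\nu(a+b)+(1-s)(2-a^2-b^2)\big]\\
&\qquad=1+\frac{a-b}2+\frac{\nu(a+b)}2-\frac{(1-s)(a+b)^2}8.
\end{align*}
The right side equals
\[
\Big(1+\frac{\nu+1}2a\Big)\Big(1+\frac{\nu-1}2b\Big)=1+\frac{a-b}2+\frac{\nu(a+b)}2-\frac{(1-\nu^2)ab}4.
\]
Since $(1-\nu^2)ab/4\le(a+b)^2/16\le(1-s)(a+b)^2/8$, the claim follows.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Let $e^{-m}\le\epsilon\le1/16$. Suppose that a nonadaptive two-copy protocol estimates all elements of all $k$-qubit reduced states to error $\epsilon$, with probability at least $2/3$ for every $n$-qubit state. Then
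\[
N\ge c_1\exp\big(c_1\sqrt{mL}\big).
\]
\end{theorem}

\begin{proof}
At least one copy is needed, so by decreasing $c_1$ we may assume that $m$ exceeds any given constant. Increasing $\epsilon$ only makes the task easier. We may therefore replace $L$ by $\min\{L,m/2400\}$, which changes it by a bounded factor. Let $\mu$ and $t$ be given by Lemma~\ref{lem:mu} with $r_0=m/600$. It suffices to prove $N\ge e^{t/8}/24$.

\textit{(1) The hard states.} We use $m$ active qubits and put the others in $|0\rangle$. Every POVM then induces one on the active qubits. Assign each active qubit independently to $A$, $B$ or $C$, with probabilities $1/2$, $1/300$ and $149/300$. Independently, draw a uniform string $b\in\{0,1\}^m$. Call $\theta=(A,B,C,b)$ \emph{good} if $A\ne\emptyset$ and $|B|\ge r_0$. For large $m$, a Chernoff bound shows that $\theta$ is good with probability at least $1/2$.

Let
\[
w(h)=w_0\exp[-128\,t\,(h-3/8)^2],
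\]
where $w_0$ makes $w$ a probability density on $[1/4,1/2]$. The same formula defines $w$ for complex $h$. With all $h$-integrals taken over $[1/4,1/2]$, set
\begin{align*}
\tau&=X^b\Big[\frac{|0\rangle\langle0|^{\otimes A}+|1\rangle\langle1|^{\otimes A}}2\otimes\iint\sigma(z)^{\otimes B}\otimes\sigma(h)^{\otimes C}\,w(h)\,dh\,d|\mu|(z)\Big]X^b,\\
\Delta&=X^b\Big[\frac{|0\rangle\langle1|^{\otimes A}+|1\rangle\langle0|^{\otimes A}}2\otimes\iint\sigma(z)^{\otimes B}\otimes\sigma(h)^{\otimes C}\,w(h)\,dh\,d\mu(z)\Big]X^b.
\end{align*}
Here $X^b=\bigotimes_iX^{b_i}$. For every $\theta$, the operator $\tau$ is a diagonal state. For good $\theta$, the operators $\rho_\pm=\tau\pm\Delta$ are also states. Indeed, they are mixtures of products of a cat state on $A$ with a diagonal state.

For good $\theta$, pad $A\cup B$ to a set $S$ of size $k$ with inactive qubits. This is possible because $m\le k\le n-m$. Let $u$ equal $b$ on $A\cup B$ and zero on the padding, and let $v$ be $u$ flipped on $A$. Then
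\[
(\rho_\pm)^S_{uv}=\pm\frac12\int\Big(\frac{1+z}2\Big)^{|B|}d\mu.
\]
These two values differ by more than $2\epsilon$. Hence, for every good $\theta$, the complete measurement records under $\rho_+$ and $\rho_-$ are at total variation distance at least $1/3$.

\textit{(2) The second copy supplies only a classical sample.} We have
\[
\rho_+^{\otimes2}-\rho_-^{\otimes2}=2(\Delta\otimes\tau+\tau\otimes\Delta).
\]
The total variation distance produced by a two-copy POVM $M$ is thus at most $\|\Delta\otimes\tau\|_M+\|\tau\otimes\Delta\|_M$. We bound the first term, and the second is treated identically. Since $\tau$ is diagonal,
\begin{equation}\label{eq:condition}
\|\Delta\otimes\tau\|_M\le\sum_x\langle x|\tau|x\rangle\,\|\Delta\|_{M^x},
\end{equation}
where $M^x$ is the single-copy POVM with elements $(I\otimes\langle x|)M_y(I\otimes|x\rangle)$.

A sample $x$ from the diagonal of $\tau$ can be generated as follows. Draw $z'\sim|\mu|$ and $h'\sim w$, and put $x=b\oplus f$. On $A$, all bits of $f$ equal one fair bit. The other bits are independent, with $\E(-1)^{f_i}=z'$ on $B$ and $\E(-1)^{f_i}=h'$ on $C$. Because $b$ is uniform, $x$ is independent of $(A,B,C,z',h',f)$.

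Now condition on $x$, $z'$ and $h'$. For complex $z,h$, let $F(z,h)$ be the tensor product whose $i$th factor is
\[
|0\rangle\langle1|\quad(i\in A),\qquad\sigma\big((-1)^{f_i}z\big)\quad(i\in B),\qquad\sigma\big((-1)^{f_i}h\big)\quad(i\in C).
\]
Under the conditioning, these factors are independent and identically distributed. Furthermore,
\[
X^x\Delta X^x=\frac{J+J^\dagger}2,\qquad J=\iint F(z,h)\,w(h)\,dh\,d\mu(z).
\]
For an operator $R$ depending on $(A,B,C,f)$, let $\|R\|_*$ be the conditional expectation of $\|X^xRX^x\|_{M^x}$. This is a seminorm, and the conditional expectation of $\|\Delta\|_{M^x}$ is at most $\|J\|_*$. We will show that
\begin{equation}\label{eq:J}
\|J\|_*\le2e^{-t/8}.
\end{equation}

\textit{(3) Continuation to complex $z$.} Lemma~\ref{lem:product} requires a real mean polarization. We arrange this by letting $h$ move against $z$. Put
\[
\kappa=\frac{z'}{149h'},\qquad G(z)=\int_{5/16}^{7/16}w(y-\kappa z)\,F(z,y-\kappa z)\,dy.
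\]
Then $|\kappa|\le4/149<1/32$, and $G$ is an entire function of $z$.

First take $z\in[-1,1]$. The variable $h=y-\kappa z$ ranges over a subinterval of $[1/4,1/2]$ that contains $\{|h-3/8|\le1/32\}$. Also, $\|F(z,h)\|_1=1$ for all $h\in[1/4,1/2]$. Hence
\begin{equation}\label{eq:tail}
\Big\|G(z)-\int F(z,h)w(h)\,dh\Big\|_*\le\Pr_{h\sim w}\big[|h-3/8|>1/32\big]\le e^{-t/8}.
\end{equation}
The last inequality follows by shifting each tail toward $3/8$ by $1/32$, which multiplies the density by at least $e^{t/8}$.

Next take complex $z$ with $|z|\le2$, and let $h=y-\kappa z$ with $y\in[5/16,7/16]$. Then $|\kappa z|\le1/16$, so $|h|\le1/2$ and $\mathrm{Re}\,h\in[1/4,1/2]$. Given that a qubit is not in $A$, its factor in $F(z,h)$ is $\sigma(\zeta)$, where
\[
\E\zeta=\frac{zz'+149hh'}{150}=\frac{149\,yh'}{150}\in\mathbb R,\qquad
\E|\zeta|^2\le\frac4{150}+\frac14<\frac12.
\]
Lemma~\ref{lem:product} gives $\|F(z,h)\|_*\le1$. In addition,
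\[
|w(h)|=w(\mathrm{Re}\,h)\,e^{128t(\mathrm{Im}\,h)^2}\le w(\mathrm{Re}\,h)\,e^{t/2}.
\]
Integrating over $y$ yields $\|G(z)\|_*\le e^{t/2}$ for $|z|\le2$.

By Cauchy's integral formula, the Taylor coefficients of $G$ satisfy $\|G_j\|_*\le2^{-j}e^{t/2}$. The moments of $\mu$ vanish up to order $t$, and the higher ones have modulus at most $1$. Therefore
\[
\Big\|\int G\,d\mu\Big\|_*\le\sum_{j>t}2^{-j}e^{t/2}=\Big(\frac{\sqrt e}2\Big)^t\le e^{-t/8}.
\]
Together with Eq.~\eqref{eq:tail}, this proves Eq.~\eqref{eq:J}.

\textit{(4) Summing over measurements.} By Eqs.~\eqref{eq:condition} and~\eqref{eq:J}, every two-copy POVM satisfies
\[
\E_\theta\big[\|\Delta\otimes\tau\|_M+\|\tau\otimes\Delta\|_M\big]\le4e^{-t/8}.
\]
This includes single-copy POVMs, which ignore the second copy. Given its shared randomness, the protocol applies at most $N$ fixed POVMs with independent outcomes. Total variation distance is subadditive on product distributions. Averaging over the shared randomness and over $\theta$, step (1) gives
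\[
\tfrac16\le\tfrac13\Pr[\theta\text{ is good}]\le4Ne^{-t/8}.\qedhere
\]
\end{proof}

\begin{remark}
The proof uses one element for each $\theta$. The bound therefore also holds if only a single element is requested, provided that it is revealed after the measurements.

The traced-out qubits are essential. Without $C$, the second moment in Lemma~\ref{lem:product} would be $|z|^2$, and the continuation to $|z|=2$ would fail. This is consistent with the efficiency of DMP-ST at $k=n$. We have not optimized $c_1$, and the value given by the proof is small, so the theorem should be read as an asymptotic statement.
\end{remark}

\section{Entrywise estimation with one round of feedback}

\subsection{Choosing the Basis from Two Samples}

One computational-basis sample does not remove the obstruction, as step (2) above shows. Two samples do. The reason is positivity: a large coherence forces both of the associated populations to be large. Consider the following measurement on three copies.
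\begin{enumerate}
\item Measure two copies in the computational basis, obtaining $x$ and $x'$.
\item On the third copy, measure qubit $i$ equatorially if $x_i\ne x_i'$, and in the $Z$ basis otherwise.
\end{enumerate}
Repeating it is a nonadaptive three-copy protocol. If all pairs $x,x'$ are collected first, it is also a single-copy protocol with one round of feedback.

\begin{theorem}\label{thm:adaptive}
Let $0<\epsilon,\delta<1$. This protocol estimates any $K$ elements of reduced states of any sizes to error $\epsilon$, with probability at least $1-\delta$, from $\mathcal O(\epsilon^{-4}\ln(2K/\delta))$ copies. In particular, all elements of all reduced states can be estimated from
\[
\mathcal O\Big(\frac{n+\ln(1/\delta)}{\epsilon^4}\Big)
\]
copies.
\end{theorem}

\begin{proof}
Let $r=\lceil4\epsilon^{-2}\ln(8K/\delta)\rceil$, and measure $\lceil2r/\epsilon^2\rceil$ triples. Call a triple \emph{compatible} with the target $(S,u,v)$ if $x$ and $x'$ differ everywhere on $A$ and agree everywhere on $B$. If at least $r$ triples are compatible, average the estimator of Lemma~\ref{lem:single} over their third copies. Otherwise output zero.

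Condition on all the strings $x,x'$. The third copies are still independent copies of $\rho$, so the averaged variables are independent and have mean $\rho^S_{uv}$. Hoeffding's inequality for the real and imaginary parts bounds the probability that an average of at least $r$ of them errs by more than $\epsilon$. The bound is $4e^{-r\epsilon^2/4}\le\delta/(2K)$.

The output zero is wrong only if $|\rho^S_{uv}|>\epsilon$. A triple is compatible whenever $x_S=u$ and $x'_S=v$. Since the reduced state is positive semidefinite, this event has probability
\[
\rho^S_{uu}\,\rho^S_{vv}\ge|\rho^S_{uv}|^2>\epsilon^2.
\]
The expected number of compatible triples is then at least $2r$. By a Chernoff bound, fewer than $r$ occur with probability at most $e^{-r/4}\le\delta/(2K)$. A union bound over the targets completes the proof.
\end{proof}

\subsection{Dependence on the Accuracy}

Feedback restores the logarithmic dependence on $K$, but no single-copy protocol restores the $\epsilon^{-2}$ dependence. The proof uses the many-versus-one method for adaptive measurements~\cite{cchl}.

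\begin{theorem}\label{thm:precision}
Let $\epsilon\le1/18$ and $\ell=\lfloor\log_2(1/(9\epsilon))\rfloor$, and suppose that $m\ge2\ell$. Consider any protocol with arbitrary, adaptively chosen single-copy POVMs. If it estimates all elements of all $k$-qubit reduced states to error $\epsilon$, with probability at least $2/3$ for every state, then
\[
N\ge\frac{4\cdot5^\ell}{9\sqrt\ell}=\Omega\Big(\frac{\epsilon^{-\log_25}}{\sqrt{\ln(1/\epsilon)}}\Big),\qquad\log_25=2.3219\ldots
\]
\end{theorem}

\begin{proof}
Use $2\ell$ active qubits, with the others in $|0\rangle$. Choose a uniformly random set $S_0$ of $\ell$ active qubits. Let $O$ be a tensor product that is the identity outside $S_0$. Its factors on $S_0$ are independently $|0\rangle\langle1|$, $|1\rangle\langle0|$ or $Z$, with probabilities $2/5$, $2/5$ and $1/5$. Compare the states
\[
\rho_0=\frac I{4^\ell},\qquad\rho_O=\frac1{4^\ell}\Big(I+\frac{O+O^\dagger}4\Big).
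\]
Pad $S_0$ to size $k$ with inactive qubits. On this subsystem, some element of the two states differs by at least $2^{-\ell}/4>2\epsilon$. The measurement records are thus at total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is at least $2/9$ for every $O$.

Expand $|0\rangle\langle1|$ and $|1\rangle\langle0|$ as $(X\pm\mathrm iY)/2$. By the parallelogram identity on each qubit of $S_0$, each of $X,Y,Z$ receives weight $1/5$ in a second moment. For any state $\gamma$ of the active qubits, this gives
\[
\E_O|\tr\gamma O|^2=5^{-\ell}\binom{2\ell}\ell^{-1}\sum_{|P|=\ell}(\tr\gamma P)^2\le2\sqrt\ell\,5^{-\ell}.
\]
The sum is over Pauli strings of weight $\ell$. We used $\sum_P(\tr\gamma P)^2\le4^\ell$ and $\binom{2\ell}\ell\ge4^\ell/(2\sqrt\ell)$.

For an outcome $M_y$, the likelihood ratio of $\rho_O$ to $\rho_0$ is $1+\xi_y$, where $\xi_y=\mathrm{Re}\tr(M_yO)/(2\tr M_y)$. We have $|\xi_y|\le1/2$, and $\xi_y$ has mean zero under $\rho_0$. In this range $-\ln(1+\xi)\le-\xi+\xi^2$. Hence the relative entropy of the outcome law under $\rho_0$ with respect to that under $\rho_O$, averaged over $O$, is at most $\sqrt\ell\,5^{-\ell}/2$.

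This holds for every POVM, and the history under $\rho_0$ is independent of $O$. The chain rule therefore gives $2/9\le N\sqrt\ell\,5^{-\ell}/2$.
\end{proof}

Taking $n=4\ell$ and $k=2\ell$ gives $\ln K=\mathcal O(\ln(1/\epsilon))$. Thus no single-copy bound of the form $\mathrm{poly}(\log K)/\epsilon^2$ holds for reduced density matrix elements.

\subsection{Comparison and Computational Complexity}

For half-system reduced states and a sufficiently small constant $\epsilon$, the preceding results give the following sample complexities.
\begin{center}
\begin{tabular}{ll}
\hline
Measurements & Copies\\
\hline
Nonadaptive, one or two copies at a time & $\exp[\Theta(\sqrt n)]$\\
Nonadaptive, three copies at a time & $\Theta(n)$\\
Single-qubit Pauli, one round of feedback\qquad\mbox{} & $\Theta(n)$\\
Arbitrary collective & $\Theta(n)$\\
\hline
\end{tabular}
\end{center}
The first line follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The others follow from Lemma~\ref{lem:diag} and Theorem~\ref{thm:adaptive}.

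Both protocols reconstruct each element separately from the stored record, with no global optimization. In Theorem~\ref{thm:adaptive}, one element of a $k$-qubit reduced state takes $\mathcal O(kN)$ operations. In Theorem~\ref{thm:upper}, each sample takes $\mathrm{poly}(n)$ operations per element, since the Clifford case needs only two amplitudes of a stabilizer state.

\section{Conclusion}

The reuse of one nonadaptive dataset for all matrix elements survives a partial trace only to a limited extent. With measurements on one or two copies and $e^{-m}\le\epsilon\le1/16$, the optimal cost is $\exp[\Theta(\sqrt{m\ln(1/\epsilon)})]$, up to a factor logarithmic in the number of elements. At fixed accuracy, the polynomial cost of DMP-ST can therefore be kept when $\mathcal O(\log^2n)$ qubits are discarded, or when $\mathcal O(\log^2n)$ are retained, and in no other case. Letting two computational-basis samples choose the next Pauli basis removes this barrier for all subsystems at once.

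We have not determined the optimal dependence on $\epsilon$ for adaptive single-copy protocols. If factors polynomial in $n$ are allowed, Theorems~\ref{thm:adaptive} and~\ref{thm:precision} place its exponent between $\log_25$ and $4$. The sharp constant in the exponent of Eq.~\eqref{eq:main} also remains open.

\end{document}
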